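\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SR}{\textsc{Stable Roommates}}
\newcommand{\IPC}{\textsc{Interval Pair Cover}}
\newcommand{\Pot}{\mathcal{P}}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}\end{center}}

\title{Stable Roommates with Ties Is Hard for Complete and Almost Complete Single-Peaked and Single-Crossing Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SR{} asks whether agents can be paired so that no two of them strictly prefer each other to their current situation. Bredereck, Chen, Finnendahl, and Niedermeier proved that, with ties, the problem is NP-complete for narcissistic, single-peaked, and single-crossing preferences. Most pairs of agents in their instances are unacceptable, and they left open the complexity for complete single-peaked and single-crossing preferences.

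We show that this open case is NP-complete, even for one-dimensional Euclidean preferences with ties of size two, where each agent has a position and an ideal point. For narcissistic, single-peaked, and single-crossing preferences with ties, we show that \emph{one} unacceptable pair suffices for NP-completeness. So does \emph{one} non-narcissistic agent in a complete profile. Both numbers are optimal. Under the stronger, tie-sensitive notion of single-crossingness, any constant number of such exceptions can be handled in polynomial time, while $n^{\varepsilon}$ unacceptable pairs among $n$ narcissistic agents give NP-completeness for every fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

In the \SR{} problem of Gale and Shapley~\cite{GS}, each of an even number of agents ranks the agents it would accept as a partner. The task is to decide whether some matching is \emph{stable}, meaning that no two agents would both strictly gain by pairing up with each other. Without ties in the rankings this takes polynomial time~\cite{Irving,GI}. With ties it is NP-complete, even if the preferences are \emph{complete}, that is, if all agents accept one another~\cite{Ronn}.

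Preferences over partners often depend on a single quantity, such as the level of a training partner. Each agent then has a position on a line and an ideal point, and likes a partner less the farther that partner is from the ideal point. Such \emph{one-dimensional Euclidean} preferences have two much studied properties. They are \emph{single-peaked}: along the line, each agent's liking first rises and then falls. They are also \emph{single-crossing}: when the agents are sorted suitably, the opinion on any two candidates changes at most once. An agent that ranks itself first, as happens when its ideal point is its own position, is \emph{narcissistic}. We ask how far these properties go towards making \SR{} with ties tractable.

\paragraph{Related work.}
Bartholdi and Trick~\cite{BT} proved that complete, narcissistic, and single-peaked preferences without ties always admit a stable matching. Bredereck, Chen, Finnendahl, and Niedermeier~\cite{BCFN}, whose work is our starting point, extended this to ties. Their main theorem~\cite[Theorem~4.4]{BCFN} states that for incomplete preferences with ties the problem is NP-complete, even if the preferences are narcissistic, single-peaked, and (tie-sensitive) single-crossing. In their reduction most pairs of agents are unacceptable, so the two structural conditions impose few constraints. They left open the complexity for complete preferences that are single-peaked and single-crossing~\cite[Section~5]{BCFN}. We know of no later progress on this question; see~\cite[Section~8.5]{ELP} for a survey.

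If the agents are points in a metric space and rank the others by distance from their \emph{own} position, then a stable matching can be found in polynomial time~\cite{ABE}. The same holds for globally ranked pairs~\cite{ALMO}, which Thraves Caro and Tomasi~\cite{TT} recently related to narcissistic single-peaked profiles. For the marriage problem, Wen, Zhang, and Guo~\cite{WZG} studied Euclidean preferences with ties, and K\"unnemann et al.~\cite{KMPS} studied single-peaked preferences without narcissism. For unstructured preferences with ties, Cseh and Heeger~\cite{CH} showed that deciding the existence of a \emph{perfect} stable matching is NP-complete in a complete bipartite graph minus one edge.

\paragraph{Paper structure and our contributions.}
Section~\ref{sec:prelim} fixes the definitions, which are those of~\cite{BCFN}. In particular, ties are allowed throughout, and single-peakedness and single-crossingness may be witnessed by different orders.

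Section~\ref{sec:complete} answers the open question. \SR{} is NP-complete for complete one-dimensional Euclidean preferences, which are single-peaked and tie-sensitive single-crossing (Theorem~\ref{thm:euclid}). It is also NP-complete for complete, single-peaked, and single-crossing preferences in which all agents but one are narcissistic (Theorem~\ref{thm:oneagent}).

Section~\ref{sec:incomplete} keeps all agents narcissistic and reduces the incompleteness. For single-peaked and single-crossing preferences, one unacceptable pair gives NP-completeness (Theorem~\ref{thm:onepair}). With no unacceptable pair and no non-narcissistic agent a stable matching always exists, so the number one is optimal in Theorems~\ref{thm:oneagent} and~\ref{thm:onepair}. Unless $\mathrm{P}=\mathrm{NP}$, neither theorem extends to tie-sensitive single-crossingness, because there constantly many exceptions can be handled in polynomial time (Theorem~\ref{thm:xp}). However, hardness returns when $n^\varepsilon$ pairs are removed from a complete, narcissistic, single-peaked, and tie-sensitive single-crossing profile on $n$ agents (Theorem~\ref{thm:tsc}). This last result contains the main theorem of~\cite{BCFN}. Table~\ref{tab} gives an overview.

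\begin{table}[t]
\centering
\caption{\SR{} with ties for single-peaked profiles on $n$ agents, where $\varepsilon>0$ is fixed. Here ``sc'' stands for single-crossing, ``tsc'' for tie-sensitive single-crossing, and ``always'' for guaranteed existence of a stable matching. Entries without a reference follow from the others.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
& \multicolumn{3}{c}{number of unacceptable pairs}\\
further restrictions & none & at most one & at most $n^\varepsilon$\\
\midrule
tsc, narcissistic & always \cite{BCFN} & P [T.~\ref{thm:xp}] & NP-c [T.~\ref{thm:tsc}]\\
sc, narcissistic & always \cite{BCFN} & NP-c [T.~\ref{thm:onepair}] & NP-c\\
tsc, at most one agent not narcissistic & P [T.~\ref{thm:xp}] & P [T.~\ref{thm:xp}] & NP-c\\
sc, at most one agent not narcissistic & NP-c [T.~\ref{thm:oneagent}] & NP-c & NP-c\\
tsc & NP-c [T.~\ref{thm:euclid}] & NP-c & NP-c\\
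\bottomrule
\end{tabular}
\end{table}

\section{Fundamental concepts and basic observations}\label{sec:prelim}

\subsection{Preferences and stable matchings}

Let $V$ be a set of $n$ agents. A \emph{profile} gives each agent $x$ a weak order $\succeq_x$, its \emph{list}, on the set of agents that it \emph{accepts}. This set contains $x$ itself, and acceptance is symmetric. We write $\succ_x$ for strict preference and $\sim_x$ for a tie; ``prefers'' always means ``strictly prefers''. Two agents that do not accept each other form an \emph{unacceptable pair}. A profile without unacceptable pairs is \emph{complete}. An acceptable agent $y\ne x$ is the \emph{favorite} of $x$ if $x$ prefers $y$ to all acceptable agents other than $x$ and $y$.

A \emph{matching} $M$ is a set of disjoint acceptable pairs of distinct agents, and $M(x)$ is the partner of $x$. Under $M$, agent $x$ \emph{wants} an acceptable agent $y\neq x$ if $x$ is unmatched or $y\succ_x M(x)$. Two agents that want each other form a \emph{blocking pair}, and $M$ is \emph{stable} if there is none. This notion is also called weak stability.

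\decprob{Stable Roommates}{A profile on an even number of agents.}{Is there a stable matching?}

The problem is in NP, so below we only prove hardness. The following is immediate from the definitions.

\begin{observation}\label{obs:want}
Let $M$ be stable. If $x$ wants $y$, or if $y$ is the favorite of $x$, then $y$ is matched and $M(y)\succeq_y x$.
\end{observation}

\subsection{Properties of preference profiles}

\begin{definition}[Narcissism and single-peakedness]
An agent is \emph{narcissistic} if it prefers itself to all other agents that it accepts, and a profile is narcissistic if all agents are. A list $\succeq_x$ is \emph{single-peaked} with respect to a linear order $\rhd$ on $V$ if it contains no agents $y_1\rhd y_2\rhd y_3$ with $y_1\succ_x y_2$ and $y_3\succ_x y_2$. A profile is single-peaked if all lists are single-peaked with respect to one order, the \emph{axis}.
\end{definition}

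We read $y\rhd z$ as ``$y$ comes before $z$''.

\begin{definition}[Single-crossingness]
A profile is \emph{tie-sensitive single-crossing} with respect to a linear order on $V$ if the following holds for all distinct $y,z$. Among the agents that accept both, first come those preferring $y$, then those with $y\sim z$, and then those preferring $z$, or the three groups appear in the reverse order. Groups may be empty. A profile is \emph{single-crossing} if its ties can be broken so that the result has this property for some order.
\end{definition}

Every tie-sensitive single-crossing profile is single-crossing~\cite[Proposition~2.9]{BCFN}. Narcissism, single-peakedness, and both crossing properties are preserved when agents are deleted or pairs are made unacceptable.

\begin{definition}[Euclidean profiles]
A complete profile is \emph{one-dimensional Euclidean} if there are pairwise distinct \emph{positions} $p(x)\in\mathbb{R}$ and arbitrary \emph{ideal points} $q(x)\in\mathbb{R}$ such that
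\[
y\succeq_x z \iff |q(x)-p(y)|\le |q(x)-p(z)|.
\]
\end{definition}

\subsection{Basic observations}

\begin{observation}\label{obs:euclid}
A one-dimensional Euclidean profile is single-peaked and tie-sensitive single-crossing, and each of its ties consists of two agents.
\end{observation}

\begin{proof}
Sorting by position gives an axis, and at most two positions have the same distance from a point. If $p(y)<p(z)$, then $x$ prefers $y$, is indifferent, or prefers $z$ according to whether $q(x)$ is less than, equal to, or greater than $(p(y)+p(z))/2$. So sorting by ideal point gives a tie-sensitive single-crossing order.
\end{proof}

Three of our reductions force an agent $w$ to take a bad partner. Every agent that $w$ wants must then obtain a partner at least as good as $w$. This way of truncating lists is known from the marriage problem with forced or forbidden pairs~\cite{MIIMM,CH}. To force the partner of $w$ we can use the familiar cyclic triple behind the unsolvable instance of Gale and Shapley~\cite{GS}.

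\begin{lemma}\label{lem:triangle}
Suppose that, with each agent omitted from its own list, three lists begin as follows:
\[
t_1\colon w\succ t_3\succ t_2\succ\cdots,\qquad
t_2\colon t_1\succ t_3\succ\cdots,\qquad
t_3\colon t_2\succ t_1\succ\cdots.
\]
Then every stable matching contains $\{t_1,w\}$ and $\{t_2,t_3\}$. Under any matching that contains these pairs, no $t_i$ is in a blocking pair.
\end{lemma}

\begin{proof}
If $M$ is stable, Observation~\ref{obs:want} gives $M(t_1)\in\{w,t_3,t_2\}$ and $M(t_2)\in\{t_1,t_3\}$. If $M(t_2)=t_1$, then $\{t_1,t_3\}$ blocks. Hence $M(t_2)=t_3$ and $M(t_1)=w$. Given these two pairs, $t_1$ and $t_3$ want nobody, and $t_2$ wants only $t_1$.
\end{proof}

\section{Complete preferences}\label{sec:complete}

\subsection{One-dimensional Euclidean preferences}

We reduce from the following problem, which de Berg and Khosravi~\cite{dBK} proved NP-complete.

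\decprob{Planar Monotone 3-SAT}{A CNF formula in which each clause has at most three literals, all positive or all negative, together with a crossing-free drawing. The variables are rectangles on a horizontal line, the positive clauses are rectangles above it, and the negative clauses are rectangles below it. Each occurrence of a variable in a clause is a vertical segment, called a \emph{leg}, that joins the two rectangles.}{Is the formula satisfiable?}

Delete variables that do not occur. By doubling legs and shifting them slightly, we may assume that each of the $m$ clauses has exactly three legs and that no two legs lie on the same vertical line. Number the variables $v_1,\dots,v_N$ and the legs $1,\dots,3m$ from left to right. Number the clauses $C_1,\dots,C_m$ by non-increasing distance from the horizontal line. We use only two consequences of the drawing.
\begin{enumerate}
\item[(L1)] There are integers $0<e_1<\dots<e_N=3m$ such that leg $\ell$ belongs to one of $v_1,\dots,v_i$ if and only if $\ell\le e_i$.
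\item[(L2)] If $j<j'$ and $C_j,C_{j'}$ have the same sign, then no leg of $C_j$ lies between the first and the last leg of $C_{j'}$. Indeed, such a leg would meet the rectangle of $C_{j'}$.
\end{enumerate}

\begin{theorem}\label{thm:euclid}
\SR{} is NP-complete for one-dimensional Euclidean profiles. In particular, it is NP-complete for complete, single-peaked, and tie-sensitive single-crossing profiles in which every tie has size two.
\end{theorem}

\begin{proof}
The second statement follows from the first by Observation~\ref{obs:euclid}. For the first, take a formula as above.

\paragraph{Main idea and the constructed agents.}
Apart from four special agents, every agent is called a \emph{man} or a \emph{woman} and is specified by a \emph{column} $\xi$ and a \emph{row} $\eta$. For a large number $H$, we put
\[
(p,q)=(H+\xi,\ \eta)\ \text{ for a man},\qquad (p,q)=(\eta,\ H+\xi)\ \text{ for a woman}.
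\]
Thus a man ranks women by the difference of rows, and a woman ranks men by the difference of columns. This gives us two dimensions in which to lay out the formula.

Each variable and each clause gets a \emph{block} of three men and three women. The block of $C_j$ has \emph{scale} $S_j=10^{N+m+1-j}$, and the block of $v_i$ has scale $T_i=10^{N+1-i}$. So $S_1>\dots>S_m>T_1>\dots>T_N=10$. The scales will force every block to be matched internally. Let $H=100S_1$, and define the special agents by
\[
\begin{array}{l|rrrr}
 & t_1 & t_2 & t_3 & w\\\hline
\text{position} & -14 & -13 & -11 & 0\\
\text{ideal point} & -5 & -13 & -11 & H
\end{array}
\]

\paragraph{Variable agents.}
Let $K=3m+2$ and $\theta_i=i/(N+1)$. For a sign $\sigma\in\{+,-\}$ let
\[
\xi_i^\sigma=\tfrac12\bigl(\theta_i+\sigma(K+e_i+1)\bigr).
\]
The block of $v_i$ consists of the men $o_i,s_i^+,s_i^-$ and the women $u_i^+,u_i^-,z_i$:
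\[
\begin{array}{l|ccc|ccc}
 & o_i & s_i^+ & s_i^- & u_i^+ & u_i^- & z_i\\\hline
\text{column} & \theta_i & \xi_i^+ & \xi_i^- & \xi_i^+ & \xi_i^- & (\xi_i^++\xi_i^-)/2\\
\text{row} & 2T_i & 5T_i & 5T_i & 2T_i & 3T_i & 5T_i
\end{array}
\]

\paragraph{Clause agents.}
Let $C_j$ have sign $\sigma$ and legs $\ell_1<\ell_2<\ell_3$. For each of these legs $\ell$, the block of $C_j$ contains a man $x_\ell$ with column $\sigma(K+\ell)$ and row $(5S_j+T_i)/2$, where $v_i$ is the variable of $\ell$. Its women are
\[
\begin{array}{l|ccc}
 & g_j & g'_j & y_j\\\hline
\text{column} & \sigma\bigl(K+\frac{\ell_1+\ell_2}{2}\bigr) & \sigma\bigl(K+\frac{\ell_2+\ell_3}{2}\bigr) & \sigma\bigl(K+\frac{\ell_1+\ell_3}{2}\bigr)\\
\text{row} & 2S_j & 3S_j & 5S_j
\end{array}
\]
There are $6(N+m)+4$ agents. All numbers have polynomially many bits, so the profile can be computed in polynomial time.

\paragraph{Properties of the profile.}
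The women have distinct rows. The men have distinct columns: the $\theta_i$ are distinct and lie in $(0,1)$, the $\xi_i^+$ strictly increase and lie in $(1,K)$, the $\xi_i^-$ strictly decrease and lie in $(-K,-1)$, and the column of $x_\ell$ has absolute value $K+\ell$. All rows lie in $[20,5S_1]$, and all columns have absolute value less than $2K\le S_1$. It follows that all positions are distinct and that Lemma~\ref{lem:triangle} applies. Moreover:
\begin{enumerate}
\item[(E1)] Agent $w$ prefers every man to $t_1$.
\item[(E2)] A man with row $\eta$ prefers $w$ to all men and to $t_1,t_2,t_3$. He finds a woman at least as good as $w$ exactly if her row is at most $2\eta$.
\item[(E3)] A woman prefers every man to every agent that is not a man.
\end{enumerate}

The \emph{range} of a man matched to a woman is the open interval that is centered at his row and has her row as an endpoint. Her range is defined in the same way using columns. A man and a woman, both matched in this way, block if and only if her row is in his range and his column is in her range. Two ranges carry the information of the reduction:
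\begin{enumerate}
\item[(R1)] If $u_i^\sigma$ is matched to $o_i$, her range has endpoints $\theta_i$ and $\sigma(K+e_i+1)$. It contains the column of $x_\ell$ if and only if the clause of $\ell$ has sign $\sigma$ and $\ell\le e_i$.
\item[(R2)] If leg $\ell$ joins $C_j$ to $v_i$ and $x_\ell$ is matched to $y_j$, his range is $(T_i,5S_j)$. Outside his block, he wants exactly the women of the blocks of $C_{j+1},\dots,C_m$ and $v_1,\dots,v_i$.
\end{enumerate}

\paragraph{Correctness of the construction.}
Let $M$ be stable. By Lemma~\ref{lem:triangle} and (E1), $w$ is matched to $t_1$ and wants every man. By Observation~\ref{obs:want} and (E2), each man is matched to a woman whose row is at most twice his own. A man in a block of scale $S$ has row at most $5S$, whereas the women in blocks of larger scale have rows at least $20S$. So his partner is in a block of scale at most $S$. Every block has three men and three women, so induction from the smallest scale shows that every block is matched internally.

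The partner of $o_i$ has row at most $4T_i$, so she is $u_i^\sigma$ for some $\sigma$. Set $v_i$ so that its literal of sign $\sigma$ is \emph{false}. Now consider a clause $C_j$ of sign $\sigma$, let $x_\ell=M(y_j)$, and let $v_i$ be the variable of $\ell$. If the literal of $\ell$ were false, then $M(o_i)=u_i^\sigma$, and $\{x_\ell,u_i^\sigma\}$ would block by (R1) and (R2). Hence all clauses are satisfied.

Conversely, take a satisfying assignment and select in each clause a leg with a true literal. Define a perfect matching $M$ as follows.
\begin{itemize}
\item Include $\{t_1,w\}$ and $\{t_2,t_3\}$.
\item If the false literal of $v_i$ has sign $\sigma$, include $\{o_i,u_i^\sigma\}$, $\{s_i^\sigma,z_i\}$, and $\{s_i^{-\sigma},u_i^{-\sigma}\}$.
\item In the block of $C_j$, match the man of the selected leg to $y_j$. Of the other two men, match the one with the smaller leg to $g_j$ and the other to $g'_j$.
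\end{itemize}
The ranges of the men of $v_i$ are contained in $(T_i,8T_i)$. The unselected men of $C_j$ have rows in $(2.5S_j,2.55S_j]$, so their ranges are contained in $(2S_j,4S_j)$. The ranges of the selected men are given by (R2). Hence men want only women, and only selected men want women outside their own block. By (E3), women want only men. Together with Lemma~\ref{lem:triangle}, this leaves four kinds of possible blocking pairs.

\emph{Case 1: both agents are in the block of $v_i$.} Let $M(o_i)=u_i^\sigma$. The range of $u_i^{-\sigma}$ is empty. Within the block, $u_i^\sigma$ wants only $s_i^\sigma$, whose range is empty. Within the block, $z_i$ wants only $o_i$, who prefers his partner to her.

\emph{Case 2: both agents are in the block of $C_j$.} The partner of $g_j$ is $x_{\ell_1}$ or $x_{\ell_2}$, so her range is the open interval between their columns. It contains no column of a man of this block. The same argument applies to $g'_j$. The two unselected men do not want $y_j$.

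\emph{Case 3: a selected man of $C_j$ and a woman of $C_{j'}$ with $j'>j$.} Her range lies between the columns of the first and the last man of $C_{j'}$. If the clauses have opposite signs, it clearly misses his column. Otherwise it does so by (L2).

\emph{Case 4: a selected man $x_\ell$ with variable $v_i$ and a woman of $v_{i'}$ with $i'\le i$.} The only woman of this block whose range is not contained in $[-K,K]$ is the partner $u_{i'}^\sigma$ of $o_{i'}$. If she wants $x_\ell$, then by (R1) the literal of $\ell$ has sign $\sigma$ and $\ell\le e_{i'}$. By (L1), $i'=i$. But then the literal of $\ell$ is false, contrary to its selection.

Thus $M$ is stable.
\end{proof}

\subsection{One non-narcissistic agent}\label{sec:core}

We next build a complete narcissistic profile, the \emph{core}, which encodes a hard problem once one of its agents is forced to take a bad partner. We will use it again in Section~\ref{sec:incomplete}. The hard problem is the following.

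\decprob{Interval Pair Cover}{A positive integer $P$ and $r$ pairs of possibly empty intervals $(\alpha_j,\beta_j]$, $(\gamma_j,\delta_j]$, with integers $0\le\alpha_j\le\beta_j\le P$ and $0\le\gamma_j\le\delta_j\le P$. At least one left endpoint is $0$.}{Can one select at most one interval from each pair so that all of $1,\dots,P$ are covered?}

Selection problems of this kind were studied by Arkin et al.~\cite{ABC}. We claim no novelty for the next lemma and prove it to keep the paper self-contained.

\begin{lemma}\label{lem:ipc}
\IPC{} is NP-hard.
\end{lemma}

\begin{proof}
Given a CNF formula, create one point for each occurrence of a literal and then one point for each clause. Number them so that the occurrences of each literal are consecutive. For each variable $v$, create a pair consisting of the interval of occurrences of $v$ and the interval of occurrences of $\neg v$. For each occurrence, create a pair consisting of its own point and the point of its clause. Note that $(0,1]$ is among the intervals.

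Given a satisfying assignment, select the intervals of the true literals. Let each false occurrence cover itself and each true occurrence cover its clause. This covers all points. Conversely, given a cover, choose an assignment that makes the literals with selected intervals true. Each clause is covered by the pair of one of its occurrences. The point of that occurrence must then be covered by the interval of its literal, which is therefore true.
\end{proof}

\paragraph{The core.}
Fix an instance of \IPC{}. For $1\le t\le P$, let $L(t)$ count how many of the $2r$ left endpoints are at least $t$. In the multiset of left endpoints, replace one $0$ by $P$, and sort the result as $\lambda_1\le\dots\le\lambda_{2r}$. Then
\begin{equation}\label{eq:demand}
|\{s:\lambda_s\ge t\}|=L(t)+1\qquad(1\le t\le P).
\end{equation}
Create \emph{clients} $c_1,\dots,c_{2r}$. For each pair $j$, create a group of six \emph{helpers} $h_j^1,\dots,h_j^6$ with bounds
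\[
\bigl(D(h_j^1),\dots,D(h_j^6)\bigr)=(\alpha_j,\ 0,\ \beta_j,\ \delta_j,\ 0,\ \gamma_j).
\]
Call $h_j^i$ and $h_j^{i+1}$ \emph{neighbors}. Let $R$ be the set of helpers and clients, and let $Q=R\cup\{w\}$ for one more agent $w$. The axis is
\[
w\rhd h_1^1\rhd\dots\rhd h_1^6\rhd h_2^1\rhd\dots\rhd h_r^6\rhd c_1\rhd\dots\rhd c_{2r}.
\]
Below, $[R]$ lists $R$ strictly in axis order, and parentheses enclose tied agents:
\begin{align*}
w\colon\ & w\succ[R],\\
\text{helper }h\colon\ & h\succ(\text{neighbors of }h)\succ(w,\text{ the other helpers, all }c_s\text{ with }\lambda_s\le D(h))\\
&\phantom{h}\succ(\text{the other clients}),\\
\text{client }c_s\colon\ & c_s\succ(\text{agents of $Q$ before }c_s)\succ(\text{agents of $Q$ after }c_s).
\end{align*}

To \emph{attach} a set $A$ of new agents, we place them on the axis before $w$. Each agent of $Q$ accepts all of $A$ and appends $A$ to its list, strictly and in reverse axis order. Each agent of $A$ has a list without ties in which the agents of $Q$ appear in axis order.

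\begin{lemma}\label{lem:core}
Let $\Pot$ be obtained by attaching $A$ to the core.
\begin{enumerate}
\item[(1)] Suppose that the lists of $A$ are single-peaked with respect to $\rhd$, and that the lists of $A\cup\{w\}$ are single-crossing in some order that ends with $w$. Then $\Pot$ is single-peaked and single-crossing.
\item[(2)] Suppose that every stable matching matches $w$ to an agent of $A$. Suppose also that $A\cup\{w\}$ has a perfect matching $M_A$ such that, under any matching containing $M_A$, no agent of $A$ is in a blocking pair. Then $\Pot$ has a stable matching if and only if the instance of \IPC{} has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1): Let $B=10r+10$. Place $w$ at $0$, helper $h_j^i$ at $10j+i$, and client $c_s$ at $3^sB$. Let each agent of $Q$ rank $Q$ by distance from itself, resolving equal distances in axis order, and then rank $A$ as prescribed.

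These strict lists refine the given ones. For $w$ this is clear. A helper has its neighbors at distance $1$, agent $w$ and the other helpers at distances in $[2,B)$, and the clients $c_1,c_2,\dots$ at increasing distances greater than $2B$. Client $c_s$ has all earlier agents of $Q$ within distance $3^sB$ and all later ones at distance at least $2\cdot3^sB$.

The strict lists are single-peaked with respect to $\rhd$, and hence so are the given ones. For single-crossingness, use the strict lists and continue the order of $A\cup\{w\}$ with $R$ in axis order. On a pair not contained in $Q$, all agents of $R$ agree with $w$, so no further crossing occurs. For $y\rhd z$ in $Q$, the agents preferring $y$ are those of $A$ and those of $Q$ placed at or before the midpoint of $y$ and $z$. They form an initial segment of the order.

\smallskip
Statement (2): Call a helper \emph{exported} if it is not matched to a neighbor. Consider a matching in which every group $j$ exports exactly one of the sets
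\begin{equation}\label{eq:export}
\{h_j^1,h_j^6\},\qquad\{h_j^3,h_j^6\},\qquad\{h_j^1,h_j^4\}.
\end{equation}
We read these as selecting no interval, $(\alpha_j,\beta_j]$, and $(\gamma_j,\delta_j]$, respectively. The bounds in the first set are the left endpoints $\alpha_j,\gamma_j$. Selecting an interval replaces its left endpoint by its right endpoint. So if $\kappa(t)$ selected intervals contain $t$, then
\begin{equation}\label{eq:supply}
|\{h\text{ exported}:D(h)\ge t\}|=L(t)+\kappa(t)\qquad(1\le t\le P).
\end{equation}

Let $M$ be stable. Then $w$ wants all of $R$, so each agent of $R$ has a partner at least as good as $w$, and this partner is in $R$. Two clients cannot be partners, because the earlier one prefers $w$ to the later one. Hence each client $c_s$ is matched to an exported helper $h$ with $\lambda_s\le D(h)$.

Two exported neighbors would block, so each group exports at most three helpers. The remaining helpers are matched in neighboring pairs. It follows that a group exports either nobody or one of the sets in~\eqref{eq:export}. As there are $2r$ clients, every group exports two helpers. The clients counted in~\eqref{eq:demand} have distinct partners counted in~\eqref{eq:supply}. Thus $\kappa(t)\ge1$ for all $t$, and we have a cover.

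Conversely, given a cover, export the corresponding sets from~\eqref{eq:export} and match the other helpers in neighboring pairs. Sort the $2r$ exported helpers by non-decreasing bound, and match the $s$-th one to $c_s$. Its bound is at least $\lambda_s$. This is trivial if $\lambda_s=0$. Otherwise, \eqref{eq:demand} and~\eqref{eq:supply} with $t=\lambda_s$ show that at least $2r-s+1$ exported helpers have bound at least $\lambda_s$. Finally, add $M_A$.

Clients and non-exported helpers want nobody. An exported helper wants only its neighbors, which are not exported. So no blocking pair contains an agent of $R$, and by assumption none contains an agent of $A$. The matching is stable.
\end{proof}

\begin{theorem}\label{thm:oneagent}
\SR{} is NP-complete for complete, single-peaked, and single-crossing profiles with ties in which all agents but one are narcissistic.
\end{theorem}

\begin{proof}
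Attach three agents $t_1\rhd t_2\rhd t_3$ to the core, with the lists
\begin{align*}
t_2\colon\ & t_2\succ t_1\succ t_3\succ w\succ[R],\\
t_3\colon\ & t_3\succ t_2\succ t_1\succ w\succ[R],\\
t_1\colon\ & w\succ t_3\succ t_2\succ t_1\succ[R],\\
w\colon\ & w\succ[R]\succ t_3\succ t_2\succ t_1.
\end{align*}
The profile is complete and has $8r+4$ agents, of which only $t_1$ is not narcissistic. Every prefix of each displayed list is an interval of the axis, so these lists are single-peaked. From top to bottom, first $t_3$ passes $t_1$ and $t_2$, then $w$ passes all $t_i$, and then $R$ passes all $t_i$. No pair is reversed twice, so Lemma~\ref{lem:core}(1) applies. Lemma~\ref{lem:triangle} provides the assumptions of Lemma~\ref{lem:core}(2), and Lemma~\ref{lem:ipc} completes the proof.
\end{proof}

\section{Incomplete preferences}\label{sec:incomplete}

A complete, narcissistic, and single-peaked profile always has a stable matching, also when there are ties~\cite[Theorem~3.5]{BCFN}. We now study how many unacceptable pairs it takes to make the problem hard. The answer depends on the notion of single-crossingness.

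\subsection{One unacceptable pair}

\begin{theorem}\label{thm:onepair}
\SR{} is NP-complete for narcissistic, single-peaked, and single-crossing profiles with ties that have exactly one unacceptable pair.
\end{theorem}

\begin{proof}
We reduce from \IPC{}. Attach five agents $a_1\rhd\dots\rhd a_5$ to the core of Section~\ref{sec:core}. The only unacceptable pair is $\{a_2,a_3\}$. The lists are as follows, where the two entries in angle brackets are \emph{not} part of the lists:
\begin{align*}
a_1\colon\ & a_1\succ a_2\succ a_3\succ a_4\succ a_5\succ w\succ[R],\\
a_3\colon\ & a_3\succ\langle a_2\rangle\succ a_1\succ a_4\succ a_5\succ w\succ[R],\\
a_2\colon\ & \langle a_3\rangle\succ a_2\succ a_4\succ a_5\succ a_1\succ w\succ[R],\\
a_4\colon\ & a_4\succ a_3\succ a_5\succ a_2\succ a_1\succ w\succ[R],\\
a_5\colon\ & a_5\succ w\succ a_4\succ a_3\succ a_2\succ a_1\succ[R],\\
w\colon\ & w\succ[R]\succ a_5\succ a_4\succ a_3\succ a_2\succ a_1.
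\end{align*}
The profile is narcissistic and has $8r+6$ agents.

\paragraph{Single-peakedness and single-crossingness.}
We check both properties with the bracketed entries included; deleting them preserves both. Every prefix of each displayed list is an interval of the axis. From top to bottom, the five steps reverse the following pairs:
\begin{enumerate}
\item the three pairs within $\{a_1,a_2,a_3\}$;
\item $\{a_1,a_4\}$ and $\{a_1,a_5\}$;
\item $\{a_2,a_4\}$, $\{a_3,a_4\}$, and $\{a_2,a_5\}$;
\item $\{a_3,a_5\}$, $\{a_4,a_5\}$, and $\{a_i,w\}$ for $i\le4$;
\item $\{a_5,w\}$ and $\{a_i,x\}$ for $i\le5$ and $x\in R$.
\end{enumerate}
No pair occurs twice, so Lemma~\ref{lem:core}(1) applies.

\paragraph{Correctness of the construction.}
We verify the assumptions of Lemma~\ref{lem:core}(2). The favorites of $a_1,a_2,a_4,a_3$ are $a_2,a_4,a_3,a_1$, respectively. By Observation~\ref{obs:want}, every stable matching $M$ satisfies
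\begin{align*}
M(a_1)&\in\{a_2,a_3\}, & M(a_2)&\in\{a_4,a_5,a_1\},\\
M(a_3)&\in\{a_1,a_4\}, & M(a_4)&\in\{a_3,a_5,a_2\}.
\end{align*}
If $M(a_1)=a_2$, then $M(a_3)=a_4$, and $a_2$ wants $a_5$. If $M(a_1)=a_3$, then $a_2$ and $a_4$ are partners, since they cannot both be matched to $a_5$; now $a_4$ wants $a_5$. In both cases $a_1,\dots,a_4$ are matched among themselves, and $a_5$ has a partner at least as good as $a_2$. This partner can only be $w$.

For the second assumption, let $M_A=\{\{a_1,a_2\},\{a_3,a_4\},\{a_5,w\}\}$. Agents $a_1,a_4,a_5$ have their favorites and want nobody. Agents $a_2$ and $a_3$ want only agents among these three. So no $a_i$ is in a blocking pair.
\end{proof}

\subsection{Tie-sensitive single-crossing preferences}

The core has ties between agents on the same side of the peak. In a complete narcissistic profile, tie-sensitive single-crossingness excludes such ties, and this makes dynamic programming possible. The removal argument in the next proof adapts the greedy step of Bartholdi and Trick~\cite{BT} and its version with ties~\cite{BCFN}.

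\begin{lemma}\label{lem:dp}
Given a complete, narcissistic, and tie-sensitive single-crossing profile on $n$ agents and a set $F$ of pairs, one can decide in $O(n^4)$ time whether there is a perfect stable matching $M\subseteq F$. Pairs outside $F$ still count as possible blocking pairs.
\end{lemma}

\begin{proof}
Number the agents $1,\dots,n$ along a tie-sensitive single-crossing order. For $y<z$, agent $y$ prefers $y$ and agent $z$ prefers $z$. So all agents before $y$ prefer $y$, and all agents after $z$ prefer $z$. In other words,
\begin{equation}\label{eq:mono}
x<y<z\quad\text{implies}\quad y\succ_x z\ \text{ and }\ y\succ_z x.
\end{equation}
We use only this property of the numbering. Such a numbering coincides with the list of its first agent, so we can find one by testing all $n$ lists. Add two symbols $0$ and $n+1$, which every agent ranks below all agents.

For $0\le a<b\le n+1$, call $(a,b)$ \emph{good} if the agents strictly between $a$ and $b$ have a perfect matching within $F$ such that no two of them block and each of them finds its partner at least as good as $a$ and as $b$. We have to decide whether $(0,n+1)$ is good. Every $(a,a+1)$ is good. We claim that for $b>a+1$, the pair $(a,b)$ is good if and only if there are $a<x<y<b$ such that
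\begin{equation}\label{eq:rec}
\{x,y\}\in F,\quad y\succeq_x a,\quad x\succeq_y b,\quad\text{and}\quad(a,x),\ (x,y),\ (y,b)\text{ are good}.
\end{equation}
The running time follows from this claim.

Suppose that~\eqref{eq:rec} holds, and combine $\{x,y\}$ with the three witnessing matchings. By~\eqref{eq:mono}, an agent inside one of the three intervals finds its partner at least as good as everything outside that interval. Hence it is in no blocking pair, and it satisfies the condition on $a$ and $b$. Agents $x$ and $y$ satisfy that condition by~\eqref{eq:mono} and~\eqref{eq:rec}. So $(a,b)$ is good.

Conversely, let $M$ witness that $(a,b)$ is good, and let $U$ be a non-empty union of pairs of $M$. Let each $u\in U$ point to a best agent in $U\setminus\{u\}$, choosing $M(u)$ if possible. By~\eqref{eq:mono}, $u$ points to its predecessor or successor in $U$. The first agent points forward and the last one backward, so two consecutive agents of $U$ point to each other. They are partners. Otherwise neither has a best agent of $U$ as its partner, and they block.

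Start with all agents between $a$ and $b$, and remove such pairs one at a time. Let $x<y$ be the last pair. When any other pair is removed, $x$ and $y$ are still present. So neither $x$ nor $y$ lies between its members, and its members find each other at least as good as $x$ and as $y$. Thus $M\setminus\{\{x,y\}\}$ splits into witnesses for $(a,x)$, $(x,y)$, and $(y,b)$. The other conditions in~\eqref{eq:rec} hold because $M$ is a witness for $(a,b)$.
\end{proof}

\begin{theorem}\label{thm:xp}
Suppose that we are given a profile on $n$ agents and a set $X$ of $k$ agents whose deletion leaves a complete, narcissistic, and tie-sensitive single-crossing profile. Then \SR{} can be decided in $O(n^{k+5})$ time. In particular, this bound holds for tie-sensitive single-crossing profiles in which the numbers of unacceptable pairs and of non-narcissistic agents sum to at most $k$.
\end{theorem}

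\begin{proof}
The agents outside $X$ accept one another, so a stable matching leaves at most one of them unmatched. Try all $O(n^{k+1})$ consistent ways of giving each agent of $X$ a partner or none, and of declaring at most one further agent unmatched. Let $Y$ be the set of agents whose situation is now fixed. Discard the choice if two agents of $Y$ block.

Let $F$ consist of the pairs $\{x,y\}\subseteq V\setminus Y$ such that, when $x$ and $y$ are partners, neither of them blocks with an agent of $Y$. The choice extends to a stable matching that matches all of $V\setminus Y$ if and only if the profile restricted to $V\setminus Y$ has a perfect stable matching within $F$. Lemma~\ref{lem:dp} decides this.

For the last statement, let $X$ contain all non-narcissistic agents and one member of each unacceptable pair.
\end{proof}

Finally, we show that $n^\varepsilon$ unacceptable pairs are enough for hardness in the tie-sensitive case. Like the selector gadget of~\cite{BCFN}, our clause gadget is an odd preference cycle. We choose a cycle that fits inside a complete narcissistic single-crossing profile.

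\begin{theorem}\label{thm:tsc}
Fix $\varepsilon>0$. Consider the profiles on $n$ agents that arise by making at most $n^\varepsilon$ pairs unacceptable in a complete narcissistic profile which is single-peaked and tie-sensitive single-crossing with respect to one and the same order. \SR{} is NP-complete for these profiles, even if every list has at most one tie, of size two.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-SAT}, with $m$ clauses of exactly three occurrences of literals each.

\paragraph{The constructed agents.}
The order $\rhd$ is a sequence of blocks. First comes a block $b_o^1\rhd b_o^2\rhd b_o^3$ for each occurrence $o$. Then comes a block $d_C^1\rhd\dots\rhd d_C^7$ for each clause $C$. Last come polynomially many \emph{padding} blocks of two agents each, enough to make $n^\varepsilon\ge(16m)^2$.

\paragraph{The complete profile.}
Within a padding block, each agent ranks itself first. Within the other blocks the rankings are as follows, where agents are named by their superscripts:
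\[
\begin{array}{ll@{\qquad\qquad}ll}
b^1\colon & 1\succ2\succ3 & d^1\colon & 1\succ2\succ3\succ4\succ5\succ6\succ7\\
b^2\colon & 2\succ1\sim3 & d^2\colon & 2\succ3\succ1\succ4\succ5\succ6\succ7\\
b^3\colon & 3\succ2\succ1 & d^3\colon & 3\succ4\succ5\succ2\succ1\succ6\succ7\\
&& d^4\colon & 4\succ5\succ3\succ2\succ1\succ6\succ7\\
&& d^5\colon & 5\succ6\succ4\succ7\succ3\succ2\succ1\\
&& d^6\colon & 6\succ5\succ4\succ7\succ3\succ2\succ1\\
&& d^7\colon & 7\succ6\succ5\succ4\succ3\succ2\succ1
\end{array}
\]
Each agent ranks its own block first, then the agents of earlier blocks in the reverse of $\rhd$, and then the agents of later blocks according to $\rhd$. The agents $d_C^1$ are the only exceptions. Such an agent ranks itself first, then all earlier agents in the reverse of $\rhd$, and then all later agents according to $\rhd$.

\paragraph{Single-peakedness and single-crossingness.}
Every list starts with its owner and decreases strictly on both sides of it along $\rhd$. So the profile is narcissistic and single-peaked. Now let $y\rhd z$. Agents in blocks before the block of $z$ prefer $y$, and agents in blocks after it prefer $z$. It remains to consider the agents in the block of $z$. If $y$ lies in an earlier block, all of them prefer $z$, except possibly the first one, which then prefers $y$. If $y$ lies in the same block, the tables show that first come the agents preferring $y$, then at most one indifferent agent, and then the agents preferring $z$. So the profile is tie-sensitive single-crossing with respect to $\rhd$.

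\paragraph{Acceptable pairs.}
All pairs containing a padding agent stay acceptable. Among the other $16m$ agents we keep only
\begin{itemize}
\item $\{b_o^1,b_o^2\}$, $\{b_o^2,b_o^3\}$, and $\{b_o^3,d_C^1\}$ for each occurrence $o$ in a clause $C$;
\item $\{b_o^3,b_{o'}^3\}$ whenever $o$ and $o'$ are occurrences of complementary literals;
\item in each clause block, the seven pairs of the cycle $1\to2\to3\to5\to7\to6\to4\to1$.
\end{itemize}
At most $(16m)^2\le n^\varepsilon$ pairs become unacceptable. By the table, every agent on the cycle prefers its successor to its predecessor.

\paragraph{Correctness of the construction.}
The two agents of a padding block are each other's favorites. They are partners in every stable matching and then want nobody, so we may ignore all padding agents.

Let $M$ be stable. If $d_C^1$ has no partner outside its block, then some agent on the odd cycle is unmatched and blocks with its predecessor. So for each clause $C$ there is an occurrence $o$ in $C$ with $M(d_C^1)=b_o^3$. No two of these occurrences $o,o'$ are complementary, as otherwise $\{b_o^3,b_{o'}^3\}$ would block. Making their literals true satisfies the formula.

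Conversely, given a satisfying assignment, select a true occurrence $o$ in each clause $C$, and take the pairs
\[
\{b_o^1,b_o^2\},\quad\{b_o^3,d_C^1\},\quad\{d_C^2,d_C^3\},\quad\{d_C^5,d_C^7\},\quad\{d_C^6,d_C^4\}.
\]
For each unselected occurrence $o$ take $\{b_o^2,b_o^3\}$. All agents $b_o^2$, all unselected $b_o^3$, and all $d_C^2,d_C^5,d_C^6$ want nobody. Selected occurrences are never complementary. Hence the only acceptable pairs outside the matching that avoid these agents are the pairs $\{d_C^1,d_C^4\}$, and $d_C^1$ does not want $d_C^4$. The matching is stable.
\end{proof}

\section{Conclusion}

With ties, single-peakedness and single-crossingness leave \SR{} NP-complete even when the preferences are complete. The tractable case of complete narcissistic preferences becomes NP-complete after one exception to either completeness or narcissism. Tie-sensitive single-crossingness keeps it tractable for any constant number of exceptions.

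We close with three questions. First, can the running time in Theorem~\ref{thm:xp} be improved to $f(k)\cdot n^{O(1)}$? Second, the ties in Theorems~\ref{thm:oneagent} and~\ref{thm:onepair} are large. Do these theorems hold for ties of bounded size? Third, in Theorems~\ref{thm:euclid}, \ref{thm:oneagent}, and~\ref{thm:onepair} the axis differs from the single-crossing order. What is the complexity for complete preferences if one order has to serve both purposes?

\end{document}
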